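# The number of loci needed to reconstruct large species trees: a sharp threshold for the symmetric two-state model under the coalescent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Different loci in a genome have different genealogies and evolve at different rates. We ask how many loci are needed to recover an unrooted species tree on $n$ species under the multispecies coalescent, when each locus has its own unknown rates on each edge and there is no molecular clock. Suppose that sites follow the symmetric two-state model, that every edge carries between $f$ and $g$ expected substitutions per site, and that every edge has length at least $\tau$ in coalescent units, for known positive constants $f,g,\tau$. If $g<\frac14\log 2$, we give a polynomial time method that needs only $O(\log n)$ loci of two sites each, which matches the counting bound. If $g>\frac14\log 2$, every method needs a power of $n$ sites on some trees. So the threshold known for identically distributed sites on a single tree is moved neither by incomplete lineage sorting nor by rate variation between loci. For arbitrary $q$-state rate matrices whose rates are bounded below and sufficiently small, $O(\log n)$ loci of $q+1$ sites suffice. The proofs rest on an algorithm that assembles a tree from local tests which need only be correct when they are applied to true clades.

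**Keywords.** Species trees, multispecies coalescent, heterotachy, Kesten–Stigum bound, phylogenetic invariants, quartets.

## 1 INTRODUCTION

Steel, Székely and Erdős [19] asked how the amount of sequence data must grow with the number $n$ of species if their tree is to be recovered. They noted that counting trees forces order $\log n$ sites. They also gave an efficient method which, for the Cavender–Farris model with edge parameters in a fixed interval, needs polynomially many (see also [8]). Steel later conjectured that order $\log n$ sites suffice as long as the edges are short enough for ancestral states to be estimated, that is, up to the Kesten–Stigum bound. Mossel [13] proved this for balanced trees, along with a polynomial lower bound for longer edges. Daskalakis, Mossel and Roch [7] proved it for all trees with discretized edge lengths. Other methods with this performance are analysed in [12, 17].

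These theorems assume that all sites evolve on one tree with one set of parameters. Genomic data meet neither assumption. Incomplete lineage sorting gives each locus its own gene tree, and the rate on an edge changes from one locus to another. Maximum likelihood on concatenated loci can then be inconsistent [18]. For loci of bounded length, so can partitioned likelihood and methods that summarize estimated gene trees [16]. With one site per locus, rate variation alone can make different trees produce the same distribution [11].

There are positive results on identifiability, due among others to Chifman and Kubatko [4] and Allman, Long and Rhodes [1]. Dasarathy, Nowak and Roch [6] gave a consistent method for short loci whose rates agree across loci. Their bound on the number of loci is exponential in the diameter of the tree. The dependence on the shortest edge is studied in [5, 14]. We know of no earlier bound, for species trees of arbitrary shape inferred from short loci, that grows more slowly than a power of $n$ when the edge parameters lie in a fixed interval. We prove a logarithmic one. To state it we need some definitions.

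**Notation:** $\mathbb P$ and $\mathbb E$ denote probability and expectation, and $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $n\ge4$.

**Definitions: (I) Trees.** The *species tree* is a rooted binary tree with leaf set $[n]$. Suppressing its root gives an unrooted binary tree $T$, which is what we want to recover. A *cherry* is a pair of leaves with a common neighbour.

By a *rooted tree* we mean any rooted binary tree whose leaves are distinct elements of $[n]$. Its *nodes* are the subtrees formed by a vertex and all its descendants. Rooted trees are *disjoint* if they have no common leaf. A *clade* of $T$ is a component of $T-e$, for some edge $e$, rooted at its end of $e$. The nodes of a clade are clades. For disjoint clades $A,B$, let $d(A,B)$ be the number of edges of $T$ between their roots. Four disjoint clades have one *valid split*, written $AB|CD$ when an edge of $T$ separates $A,B$ from $C,D$.

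A clade is *monophyletic* if it does not contain the edge on which the root of the species tree lies. It then consists of a vertex of the species tree and all its descendants.

**(II) Gene trees.** We use the multispecies coalescent [15]. Give each edge of the species tree length one. Above the root attach an infinite ray, divided into unit edges that all have the same parameters. One lineage starts at each leaf and moves upwards. In an edge $e$, each pair of lineages merges at rate $\tau_e\in[\tau,\infty]$, where $0<\tau<\infty$. The result is the *gene tree* $G$. When $\tau_e=\infty$ the lineages merge at once, in random order, so the model includes the case in which all gene trees equal the species tree. Discarding some leaves gives the same process started from the remaining ones.

**(III) Loci.** Each edge also has a $q\times q$ rate matrix $Q_e$, with off-diagonal entries at least $f>0$ and diagonal entries at least $-g$. A *locus* consists of $k$ sites, which evolve independently given $G$. At each site, the state at the root of $G$ is drawn from the stationary law of the ray. It then evolves down the lineages, according to $Q_e$ inside $e$. We call this the *general model*.

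We observe $N$ independent loci at the leaves. *The parameters $\tau_e$ and $Q_e$ may be chosen separately and arbitrarily for each locus.* Only the species tree and the bounds $f,g,\tau$ are shared.

**(IV) The Cavender–Farris model.** In the *CF model* the states are $\pm1$, and both changes have the same rate $w_e\in[f,g]$. Equivalently, *cuts* fall on the lineages at rate $2w_e$, independently for each site, and at each cut the state is replaced by a fair coin. Put
$$g^*=\tfrac14\log2 .$$
Then $g<g^*$ is the Kesten–Stigum condition $2(e^{-2g})^2>1$.

Our main result is Theorem 4. For the CF model with $g<g^*$, and for any $f,\tau>0$, a polynomial time method recovers $T$ with probability $1-\epsilon$ from $O(\log(n/\epsilon))$ loci of two sites. The same holds for the general model, with loci of $q+1$ sites, when $g\le c(\tau)/q$ for a certain $c(\tau)>0$. The method is given $q,f,g,\tau$, and the constants depend on them.

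The order $\log n$ is optimal for fixed $k$, since there are $(2n-5)!!$ trees and only $q^{nkN}$ data sets. In Section 2 we show that the constant $g^*$ is also optimal for the CF model, at every level of lineage sorting.

Three difficulties separate this problem from the one solved in [7]. Distances averaged over loci need not be additive on $T$. An ancestral species carries several lineages, so it has no single state to estimate. Finally, the same few loci must be reused to test subtrees that were built from them, and some of those subtrees will be wrong. We meet the first difficulty with unbiased estimates of phylogenetic invariants, an idea taken from [19], and the second in Lemmas 4 and 5. The third is removed by Theorem 2, a combinatorial result that permits tests on wrong subtrees to give arbitrary answers.

Our concern is the rate of growth in $n$. The constants are very large, and the method is not proposed for practical use.

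## 2 A LOWER BOUND ON N FOR LONG EDGES

Put $u=e^{-\tau/2}$ and $\kappa=1/(1-u)$. The following standard facts are used throughout.

**Lemma 1** *Let any number of lineages move up through $j\ge1$ edges, with no others present, and let $\xi_j$ be the number that remain. Then*
$$\mathbb E\xi_j\le\kappa,\qquad \mathbb P[\xi_j>1]\le\kappa u^j,\qquad \mathbb P[\xi_1=1]\ge p_0,$$
*where $p_0>0$ depends only on $\tau$. In particular, the mean number of lineages arriving at any vertex of the species tree is at most $2\kappa$.*

**Proof.** It is enough to treat the case of constant rate $\tau$. By Jensen's inequality, the mean number $m(t)$ of lineages after length $t$ satisfies $m'\le-\tau m(m-1)/2$. Hence $1-1/m(t)\le u^t$, which gives the first two bounds. It also shows that, with probability at least $1/2$, at most $2/(1-u^{1/2})$ lineages remain after length $1/2$. These all merge in the second half of the edge with a probability bounded below in terms of $\tau$. □

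**Theorem 1** *Consider the CF model with $w_e=g>g^*$ on all edges and at all loci, and with all $\tau_e$ equal to any one value in $[\tau,\infty]$. Let $n$ be a power of two. Any method that recovers every $T$ with probability at least $2/3$ needs*
$$kN\ \ge\ c\,n^{(g/g^*-1)/2},$$
*where $c>0$ depends only on $g$ and $\tau$.*

**Proof.** We adapt the argument of [13]. Evans, Kenyon, Peres and Schulman [9] proved the following for a CF process on a finite rooted tree. If $\Theta_v$ is the correlation between the root and the leaf $v$, then the laws of the leaf states given the two root states are at total variation distance at most $(2\sum_v\Theta_v^2)^{1/2}$.

Write $n=2^{h+2}$, and take disjoint complete binary trees $A,B,C,D$ of height $h$. Compare the species trees $((A,B),(C,D))$ and $((A,C),(B,D))$. Each lineage arriving at the root of $A$, $B$, $C$ or $D$ has at most $2^h$ leaves below it, all at distance $h$. Given $G$, replace its state at one site by an independent fair coin. This changes the law of the data by at most
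$$\delta=(2^{h+1}e^{-4gh})^{1/2}=\sqrt2\,(n/4)^{-(g/g^*-1)/2}$$
in total variation. The mean number of such lineages is at most $8\kappa$. So making all these replacements, at all sites, changes the law by at most $8\kappa kN\delta$.

After the replacements the two species trees give the same law. Their original laws are therefore within $16\kappa kN\delta$ of each other, and this must be at least $1/3$. □

## 3 AN UPPER BOUND ON N FOR SHORT EDGES

We first reduce the problem to local tests on clades. We then obtain a test for four single lineages, and construct estimates of ancestral states. The last subsection combines these.

### 3.1 RECONSTRUCTING A TREE FROM TESTS ON ITS CLADES

An *oracle* has two parts. One is a symmetric relation $\sim$ on pairs of disjoint rooted trees. The other is a function $\Omega$ which, given a set of four disjoint rooted trees, either returns one of their three splits or is silent. The oracle is *$(s,R)$-reliable* if the following hold whenever its arguments are clades of $T$.

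- **(O1)** If $d(A,B)\le17$ then $A\sim B$. If $A\sim B$ then $d(A,B)\le s$.
- **(O2)** $\Omega$ never returns an invalid split. It is not silent when all six distances are at most $R$.

Nothing is required if some argument is not a clade, and we are not told when this happens.

Given an integer $s\ge17$, put $\Delta=3\cdot2^s$. In a tree of maximum degree three, a ball of radius $s$ has fewer than $\Delta$ vertices. Fix an integer $J$ with
$$144\,\Delta^2\,2^{-J}\le 1/8, \tag{1}$$
and put $h=\max(2s+1,\,2J+3)$ and $R=2h$.

The procedure maintains a forest $\mathcal F$ of disjoint rooted trees, its *components*, which together contain all the leaves. A *conflict* is any of the following configurations of nodes of $\mathcal F$.

1. Nodes $X\sim Y$, and a node $Z$ disjoint from $Y$ in which $X$ has depth at least $s$.
2. Disjoint nodes $A,B,C,D$, where $A$ and $B$ are the two children of one node, for which $\Omega$ returns a split other than $AB|CD$.
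3. Four disjoint nodes of depth at most $h$ in a common node $Z$, for which $\Omega$ does not return the split displayed by $Z$.

A conflict involves at most three components. If the oracle is reliable, at least one of them is not a clade.

**Procedure $\Phi$.** Start with the forest of $n$ single leaves. In each round perform the first step that applies. Output `fail` if there is no output after $n$ rounds.

> **Step 1.** If there is a conflict, choose one. Delete the root vertex of every component involved in it that is not a single leaf.
>
> **Step 2.** If there are two components, join their roots by an edge. If there are three, join their roots to a new vertex. Output the result.
>
> **Step 3.** Form the graph of $\sim$ on the components. While some component has more than $\Delta$ neighbours, *set aside* that component and $\Delta+1$ of its neighbours, removing them from the graph for this round. In the remaining graph, say that $A$ *chooses* its neighbour $B$ if $A$ has at least two other neighbours, and $\Omega$ returns $AB|CD$ for every two such neighbours $C,D$. Join each pair of components that choose each other under a new root.

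A component chooses at most one neighbour, since $\Omega$ cannot return both $AB|B'C$ and $AB'|BC$. So Step 3 is well defined, and $\mathcal F$ always has at least two components.

Joining apparent cherries and later undoing mistakes is the strategy of [7]. Here we never find out which party to a conflict is mistaken. We charge all of them, as in the local ratio method for vertex cover [2], and show that Step 3 makes too few mistakes for this to matter.

**Theorem 2** *Let $s\ge17$ and let $R$ be as above. With any $(s,R)$-reliable oracle, $\Phi$ outputs $T$.*

The reason is that few leaves of a tree lie next to a large region without leaves. In an unrooted binary tree, call a leaf $A$ *$j$-regular* if every vertex at distance three from $A$ lies on a path of length at most $2j+3$ from $A$ to a leaf.

**Lemma 2** *Let $U$ be an unrooted binary tree with at least four leaves and with $c$ cherries, and let $j\ge1$.*

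*(a) At most $24\cdot2^{-j}c$ leaves are not $j$-regular.*

*(b) Let $A$ be $j$-regular and let $B$ be another leaf. Then there are two further leaves $C,D$ within distance $2j+3$ of $A$. If $\{A,B\}$ is not a cherry, they can be chosen so that $AC|BD$ is valid.*

**Proof.** (a) Let $V_i$ be the set of vertices at distance at least $i$ from every leaf. The internal vertices of $U$ form a tree with $c$ leaves, and $V_2$ is its set of vertices of degree three. So $|V_2|=c-2$. At least $2|V_{i+1}|$ edges meet $V_{i+1}$, and they form a forest with vertices in $V_i$. Hence $|V_i|\ge2|V_{i+1}|$, and $|V_{j+1}|\le2^{1-j}c$.

Suppose that the regularity of $A$ fails at the vertex $w$. Then there are $2^j$ vertices lying $j$ steps beyond $w$. They all belong to $V_{j+1}$ and have distance $j+3$ from $A$. Any vertex is at distance $j+3$ from at most $12\cdot2^j$ others. So at most $12|V_{j+1}|$ leaves are not $j$-regular.

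(b) Let $v$ be the neighbour of $A$. If $\{A,B\}$ is a cherry, the third neighbour of $v$ is internal, and we take one leaf from each branch beyond it. Otherwise the neighbour $v'$ of $v$ in the direction of $B$ is internal. Take $C$ in the branch at $v$ containing neither $A$ nor $B$, and $D$ in the branch at $v'$ containing neither. In each case regularity provides such leaves within the stated distance. □

**Proof of Theorem 2.** Call a node of $\mathcal F$ *false* if it is not a clade. Every ancestor of a false node is false. Call the maximal nodes that are clades *pieces*. A piece is *free* if it is a component, and *buried* otherwise. The pieces partition $[n]$.

Let $m$ be the number of pieces. Shrinking each piece to its root turns $T$ into a binary tree $U$ with $m$ leaves, and preserves the distances $d$. For $m\ge3$, the join of two pieces is a clade exactly when they form a cherry of $U$. Define
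$$\Psi=m+3\cdot(\text{number of false nodes}).$$
Initially $\Psi=n$, and always $\Psi\ge2$. We show that Steps 1 and 3 decrease $\Psi$, and that Step 2 outputs $T$.

Deleting the root of a false component lowers $\Psi$ by three. Deleting the root of a clade raises it by one. So Step 1 changes $\Psi$ by at most $-3+2<0$.

Now suppose that there is no conflict and that $m\ge4$. Let $c\ge2$ be the number of cherries of $U$, and let $b$ be the number of minimal false nodes. There are at most $b$ false components.

*There are few minimal false nodes.* The children $A,B$ of such a node are pieces that do not form a cherry. They were joined in Step 3, so $A\sim B$ and $d(A,B)\le s\le h$. If $A$ were $J$-regular, Lemma 2(b) and (O2) would give a conflict of type 2. By Lemma 2(a),
$$b\le24\cdot2^{-J}c. \tag{2}$$

*Few buried pieces matter.* Call a false node *special* if it is a component, or if it has zero or two false children. In each false component, the nodes with two false children are one fewer than the minimal false nodes. So there are at most $2b$ special nodes. *Mark* each buried piece whose root is within distance $s+1$, in $\mathcal F$, of the root of a special node. At most $4\Delta b$ pieces are marked. We claim that a buried piece $A$ is marked in each of these cases:

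- (i) $A\sim B$ for some free piece $B$;
- (ii) $A$ belongs to a cherry $\{A,B\}$ of $U$.

In case (i), $A$ has depth less than $s$ in its component, since there is no conflict of type 1. So $A$ is marked.

In case (ii), suppose that $A$ is unmarked. Then its parent $Z_0$ lies in a chain $Z_{-s},\dots,Z_s$ of false nodes, none of them special, in which $Z_{i+1}$ is the parent of $Z_i$. Each $Z_i$ has exactly one child $P_i$ that is a piece, and $P_0=A$.

We have $A\sim B$, and $A$ has depth $s$ in $Z_{s-1}$. As there is no conflict of type 1, $B$ lies in $Z_{s-1}$. For the same reason, if $B$ lies in $Z_{-1}$ then it has depth less than $s$ there. Hence $B=P_i$ with $0<|i|<s$. The four pieces $P_{-s},A,B,P_s$ have depth at most $2s+1\le h$ in $Z_s$. The split that $Z_s$ displays on them separates $A$ from $B$, so it is invalid and $\Omega$ does not return it. This is a conflict of type 3, and the claim follows.

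*Step 3 makes progress.* By (O1), each group of $\Delta+2$ components that is set aside includes a false one. So at most $(\Delta+2)b$ components are set aside. Call the following *exceptional*:

- the false components, and their neighbours in the remaining graph;
- the pieces within distance 17 in $U$ of a piece that is marked or set aside, including those pieces themselves;
- the pieces that are not 7-regular in $U$.

By Lemma 2(a), (1) and (2), their number $E$ satisfies
$$E\le(1+\Delta)b+\Delta(5\Delta+2)b+\tfrac3{16}c\le6\Delta^2b+\tfrac3{16}c\le\tfrac5{16}c .$$

Let $A$ be a component that is not exceptional. It is a free piece, it remains in the graph, and all its neighbours are pieces. By (i), every piece within distance 17 of $A$ is free, and hence is one of these neighbours. Any four among $A$ and its neighbours have distances at most $2s\le R$, so $\Omega$ returns their valid split. Lemma 2(b) with $j=7$ now shows that $A$ chooses $B$ if and only if $\{A,B\}$ is a cherry of $U$.

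Therefore a false join involves two exceptional components, and there are at most $E/2$ false joins. By (ii), a cherry without exceptional members consists of two components, and these are joined. There are at least $c-E$ such cherries. So Step 3 changes $\Psi$ by at most
$$-(c-E)+\tfrac32E\le-\tfrac7{32}c<0 .$$

*Step 2 is correct.* Since $c-E>1$, we have also shown that a forest with $m\ge4$ and no conflict has at least four components. So $m\le3$ when Step 2 applies. If $m=2$, the two components are the two pieces. If $m=3$, the join of any two pieces is a clade, so by maximality no two of them have been joined. In both cases the components are the pieces, and the output is $T$. □

### 3.2 RESOLVING FOUR LINEAGES

Since $\det e^{Q}=e^{\operatorname{tr}Q}$, the transition matrix $M$ down a path of length $t$ satisfies
$$e^{-qgt}\le\det M\le e^{-2ft}. \tag{3}$$
Put $c_0=e^{-2g}\min(1,f/2)$. Considering histories with at most one substitution shows that all entries of $e^{tQ_e}$ are at least $e^{g}c_0$ when $\frac12\le t\le1$. It follows that, given $G$, any point of any lineage has each state with probability at least $c_0$.

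We attach a vector $W(x)\in\mathbb R^k$ to the list $x$ of states of a lineage at the $k$ sites of a locus.

- For the CF model, let $k=2$ and $W(x)=(x_1,x_2)/\sqrt2$.
- For the general model, let $k=q+1$. Form the $q\times k$ matrix whose $i$th column is the unit vector of the state $x_i$. Let $W(x)_i$ be $(-1)^i/\sqrt2$ times the minor obtained by deleting column $i$.

**Lemma 3** *We have $|W(x)|\le1$, and there are $x,x'$ for which $W(x)$ and $W(x')$ are unit vectors with $|\langle W(x),W(x')\rangle|\le\frac12$. Let $M$ be a stochastic matrix, symmetric in the CF case. If $y$ is obtained by applying $M$ independently to each coordinate of $x$, then*
$$\mathbb E[W(y)\mid x]=\det M\cdot W(x). \tag{4}$$

**Proof.** The CF case is immediate. In the general case $W(x)=0$ unless all states occur in $x$. If they do, exactly two positions $i,j$ have the same state, and $W(x)=\pm(e_i-e_j)/\sqrt2$. This gives the first assertions. The columns for $y$ are independent, and their means are the columns for $x$ multiplied by $M^{\mathsf T}$. So (4) follows from the multilinearity of determinants. □

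In the CF case every transition matrix below is symmetric, because all our constructions commute with changing every sign.

For four vectors write $S_{12|34}=\langle W_1,W_2\rangle\langle W_3,W_4\rangle$, and similarly for the other splits. In the CF case, differences of these statistics are unbiased estimates of the quadratic invariants of Cavender and Felsenstein [3], as in [19] with two sites. In the general case they estimate Markov invariants of the kind called squangles [10, 20]. The next proof also uses the exchangeability of lineages, as is usual in work on the coalescent [1, 4].

**Theorem 3** *For each $t$ there is $\alpha=\alpha(t,q,f,g,\tau)>0$ with the following property. Take two or four vertices $y_i$ of the species tree, none ancestral to another, at mutual distances at most $t$. Start one lineage at each, and let $W_i$ be its vector at $y_i$. For two vertices,*
$$\mathbb E\langle W_1,W_2\rangle\ge\alpha.$$
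*For four vertices whose split in the species tree is $12|34$,*
$$\mathbb E[S_{12|34}-S_{13|24}]=\mathbb E[S_{12|34}-S_{14|23}]\ge\alpha .$$

**Proof.** Let two lineages merge at the point $v$. By (4), $\mathbb E[\langle W_1,W_2\rangle\mid G]$ is the product of two positive determinants and $\mathbb E[|W_v|^2\mid G]\ge c_0^k$. With probability at least $p_0$ the lineages merge in the first edge that they share. So (3) gives the lower bound $p_0e^{-qg(t+2)}c_0^k$.

For four lineages put $\Gamma=S_{12|34}-\frac12(S_{13|24}+S_{14|23})$. First fix a gene tree with split $12|34$. Let $v$ be the inner vertex of the unrooted gene tree next to $1,2$, and $v'$ the one next to $3,4$. Given the states at $v$ and $v'$, the four vectors are independent.

Let $\Lambda$ be the product of the determinants of the four transition matrices from $v$ or $v'$ to the $y_i$. At most one of the four paths passes through the root $\rho$ of $G$. If it runs from $v'$ to $y_4$, say, its matrix is
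$$\operatorname{diag}(\pi_{v'})^{-1}M_{\rho v'}^{\mathsf T}\operatorname{diag}(\pi_\rho)M_{\rho y_4},$$
where $\pi$ denotes the law of a state and the matrices $M$ run downwards. Hence $\Lambda\ge c_0^qe^{-qg|G|}$, where $|G|$ is the total length of $G$ below $\rho$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E[\Gamma\mid G]=\Lambda\,\mathbb E\big[\,|W_v|^2|W_{v'}|^2-\langle W_v,W_{v'}\rangle^2\mid G\big]\ge0. \tag{5}$$

Now let $G$ be random. After relabelling, the last common ancestor $x$ of $y_1,y_2$ is ancestral to neither $y_3$ nor $y_4$. Let $z$ be the lowest ancestor of $x$ that is ancestral to one of them, say to $y_3$.

Each statistic is linear in each $W_i$. By (4), we may replace $W_1,W_2$ by the vectors of the two lineages at $x$, which changes all three means by the same positive factor. These two lineages are exchangeable. So $\mathbb ES_{13|24}=\mathbb ES_{14|23}$, and it remains to bound $\mathbb E\Gamma$.

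Condition on the event that no merger occurs in an edge below $z$. In the same way we may replace $W_1,W_2,W_3$ by the vectors of their lineages at $z$. These three lineages are exchangeable, so the three statistics have equal conditional means. This event therefore contributes zero to $\mathbb E\Gamma$. A merger below $z$ can only join $1$ with $2$, or $3$ with $4$. So on the complementary event $G$ has split $12|34$, and (5) applies.

With probability at least $(1-u)p_0$, lineages 1 and 2 merge in the lower half of the edge above $x$, and all lineages have merged by the top of the edge above the last common ancestor of the $y_i$. Then $|G|\le4(t+1)$. Also, the upper half of the edge above $x$ lies between $v$ and $v'$, so each pair of states at $v,v'$ has probability at least $c_0^2$ at each site. By Lemma 3, the expectation on the right of (5) is at least $\frac34c_0^{2k}$. This gives the required $\alpha$. □

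### 3.3 ESTIMATING ANCESTRAL STATES UNDER THE COALESCENT

For each rooted tree $X$ we define a state $F_X$. It is computed from $X$ and from the states of its leaves at one site, without knowledge of the gene tree or of the rates. Whenever leaves or subtrees must be chosen or ordered, we go by least labels.

Define the three *branches* $X^1,X^2,X^3$ of $X$ as follows. If $X$ has a leaf of depth at most one, all three are that leaf. Otherwise they are three of the four nodes of depth two.

*General model.* If the three branches are a single leaf, $F_X$ is its state. Otherwise $F_X$ is the majority among $F_{X^1},F_{X^2},F_{X^3}$, or $F_{X^1}$ if these all differ.

*CF model with $g<g^*$.* Put $\theta=e^{-2g}$. Since $2\theta^2>1$, we can choose $\ell\ge2$ such that, with $D=2^\ell$,
$$p_0\,\theta^\ell\sqrt{D/3}\ge2. \tag{6}$$
If $X$ has a leaf of depth less than $\ell$, let $F_X$ be its state. Otherwise let $X_1,\dots,X_D$ be the nodes of depth $\ell$, and put
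$$F_X=\operatorname{Maj}(F_{X_1},\dots,F_{X_D}),\qquad \operatorname{Maj}(y)=\operatorname{sign}\Big(y_1+\sum_{i=1}^Dy_i\Big).$$
This is the recursive majority used by Mossel [13], with ties broken by the first input. It is an odd, nondecreasing function of the leaf states.

Let $A$ be a monophyletic clade, and follow only its own lineages. Let $\xi_j$ be their number at the top of the $j$th edge above the root of $A$, and $\xi_0$ their number at the root itself. If $\xi_j=1$, let $K_j$ be the transition matrix, given $G$, from the state of that lineage to $F_A$. Put
$$\lambda_j(A)=\mathbb E[\det K_j;\ \xi_j=1],$$
and let $\Theta_j(A)$ be the determinant of the transition matrix along those $j$ edges. If $A$ is a leaf, then $\lambda_j(A)=\Theta_j(A)$ for all $j\ge0$.

**Lemma 4** *There is a constant $c(\tau)\in(0,\tau/16]$ for which the following holds. Assume either*

*(a) the CF model with $g<g^*$, or*

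*(b) the general model with $g\le c(\tau)/q$.*

*Then there are $\gamma\in(0,1]$ and $j_0\ge1$, depending only on $g$ and $\tau$, such that $\lambda_j(A)\ge\gamma\,\Theta_j(A)$ for every monophyletic clade $A$ and every $j\ge j_0$.*

**Proof.** (a) Here $\det K_j$ is the correlation, given $G$, between $F_A$ and the state of the single lineage. It is nonnegative because $F_A$ is odd and nondecreasing. Hence $\lambda_j\ge\lambda_1\Theta_j/\Theta_1\ge\lambda_1\Theta_j$. It suffices to prove, by induction on $A$, that
$$\lambda_1(A)\ge\gamma:=\frac{p_0\,\theta^{H(\ell+1)}}{4D\,2^{D}},\qquad\text{where } H=8\kappa D^2 .$$
If $A$ has a leaf of depth less than $\ell$, then $\lambda_1(A)\ge p_0\theta^\ell\ge\gamma$.

Otherwise let $X_1,\dots,X_D$ be the nodes of depth $\ell$, and put $y_i=F_{X_i}$. Let $I_i$ be the correlation between $\operatorname{Maj}$ and its $i$th input when the inputs are independent fair coins. Every input can be pivotal, so $I_i\ge2^{-D}$. If $S$ is the sum of the coins, then $\mathbb ES^2=D$ and $\mathbb ES^4\le3D^2$. So Hölder's inequality gives
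$$\sum_iI_i=\mathbb E|S|\ge\sqrt{D/3}. \tag{7}$$

Given the genealogy inside $X_i$, the conditional mean of $y_i$ is an odd, nondecreasing function $\varphi_i$ of the states of the lineages at the root of $X_i$. Put $m_i=\varphi_i(1,\dots,1)$, so that $|\varphi_i|\le m_i\le1$. We may generate $y_i$ as follows. Declare $i$ *active* with probability $m_i$. If it is active, draw $y_i$ with mean $\varphi_i/m_i$. If not, let $y_i$ be a fair coin. The pairs (genealogy inside $X_i$, activity of $i$) are independent for different $i$.

On the event $\{\xi_1=1\}$, let $\sigma$ be the state of the single lineage at the top of the edge above $A$. Then $\lambda_1(A)=\mathbb E[F_A\sigma;\,\xi_1=1]$. Condition on $G$, on the activities, and on the positions of the cuts between $\sigma$ and the roots of the $X_i$. The mean of $F_A$ is then an odd, nondecreasing function of $\sigma$ and of the independent coins at the cuts. So the conditional mean of $F_A\sigma$ is nonnegative. We may therefore bound $\lambda_1(A)$ from below by restricting to any event determined by the conditioning.

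*Case 1: each index is active with probability at most $1/(2D)$.* Let $\mathcal B_i$ be the event that $i$ is the only active index, that the lineages of $X_i$ have all merged by the top of the edge above $X_i$, and that $\xi_1=1$. These events are disjoint. On $\mathcal B_i$ the other inputs are independent fair coins, so
$$\mathbb E[F_A\sigma;\mathcal B_i]=I_i\,\mathbb E[y_i\sigma;\mathcal B_i].$$

Let $\sigma_i$ be the state at the top of the edge above $X_i$. Given $G$ and the activities, the mean of $y_i\sigma$ is at least $\theta^\ell$ times the mean of $y_i\sigma_i$. The latter mean is nonnegative, and it is zero when $i$ is inactive. It depends only on the activity of $i$ and on the genealogy in $X_i$ and the edge above it. Given these, the other indices are all inactive with probability at least $1/2$, and then $\xi_1=1$ with probability at least $p_0$. Thus
$$\mathbb E[y_i\sigma;\mathcal B_i]\ge\tfrac12p_0\theta^\ell\lambda_1(X_i).$$
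Summing over $i$, and using (6), (7) and the induction hypothesis, gives $\lambda_1(A)\ge\gamma$.

*Case 2: some index $i$ is active with probability greater than $1/(2D)$.* The total number of lineages at the roots of $X_1,\dots,X_D$ has mean at most $2\kappa D$. So it exceeds $H$ with probability at most $1/(4D)$. Consider the event that $i$ is active, that there are at most $H$ such lineages, that $\xi_1=1$, and that no cut falls between these lineages and $\sigma$. Its probability is at least $p_0\theta^{H(\ell+1)}/(4D)$. On this event every active input equals $\sigma$, and the others are fair coins. By monotonicity the conditional mean of $F_A\sigma$ is at least $I_i\ge2^{-D}$. Again $\lambda_1(A)\ge\gamma$.

(b) Choose $j_0$, and then $c(\tau)\le\tau/16$, so that
$$\kappa u^{j_0}+\sum_{j>j_0}\kappa u^{7j/8-1}\le\tfrac14,\qquad 2(24+2j_0)\,\kappa\,c(\tau)\le\tfrac14 .$$

Suppose that all lineages at the root of $A$ are given the state $a$. We claim that $\mathbb P[F_A\ne a]\le24\kappa g$. If $F_A$ is the state of a leaf of depth at most one, the probability is at most $g$. Otherwise, by Lemma 1, a substitution occurs in the top six edges of $A$ with probability at most $12\kappa g$. If none occurs, an error requires errors in two of the three branches, each started from $a$. The three processes started from $a$ are independent. By induction the error probability is at most
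$$12\kappa g+3(24\kappa g)^2\le24\kappa g,$$
since $24\kappa g\le1/6$. This proves the claim.

The determinant of a stochastic matrix $K$ is the mean determinant of a random matrix whose rows are independent unit vectors drawn from the rows of $K$. Hence $|\det K|\le1$ and $\det K\ge1-2\sum_a(1-K(a,a))$. A substitution occurs in the first $j_0$ edges above $A$ with probability at most $2\kappa j_0g$. Therefore
$$\lambda_{j_0}\ge1-\kappa u^{j_0}-2q(24+2j_0)\kappa g\ge\tfrac34-\kappa u^{j_0}.$$

For $j>j_0$, splitting according to whether $\xi_{j-1}=1$ gives
$$\lambda_j\ge(\Theta_j/\Theta_{j-1})\lambda_{j-1}-\kappa u^{j-1}.$$
Divide by $\Theta_j\ge e^{-qgj}\ge u^{j/8}$ and sum over $j$. As $\Theta_{j_0}\le1$, we obtain $\lambda_j/\Theta_j\ge\frac12$ for all $j\ge j_0$. □

### 3.4 RECONSTRUCTING SPECIES TREES ON n SPECIES

Assume (a) or (b) of Lemma 4. For a rooted tree $A$, let $\widehat W_A$ be the vector $W$ of the $k$ values that $F_A$ takes at the sites of a locus.

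Theorem 3 does not apply directly to these vectors, because several lineages may leave each clade. We give those lineages room to merge by ignoring most of the clade. The *$L$-probe* of a rooted tree is the node reached by stepping $L$ times to the child containing the least label, stopping early if a leaf is reached.

**Lemma 5** *Let $Y_1,\dots,Y_m$ be disjoint monophyletic clades with roots $y_i$, where $m$ is 2 or 4. Let $A_i$ be their $L$-probes, with $L\ge j_0$. Write $\lambda^{(i)}=\lambda_j(A_i)$ and $\Theta^{(i)}=\Theta_j(A_i)$, where $j$ is the depth of $A_i$ in $Y_i$. Let $\phi$ be the inner product if $m=2$, or one of the statistics $S$ if $m=4$. Then, with $W_i$ as in Theorem 3,*
$$\Big|\,\mathbb E\phi(\widehat W_{A_1},\dots,\widehat W_{A_m})-\prod_i\lambda^{(i)}\cdot\mathbb E\phi(W_1,\dots,W_m)\Big|\le64\kappa^5u^{L/2}\prod_i\Theta^{(i)}. \tag{8}$$
*Moreover, if $A,B$ are disjoint monophyletic clades with $d(A,B)\ge4j$ for an integer $j\ge1$, then*
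$$|\mathbb E\langle\widehat W_A,\widehat W_B\rangle|\le\kappa u^j+e^{-2fj}. \tag{9}$$

**Proof.** Keep only the lineages of the $A_i$. Let $\mathcal C$ be the event that a single lineage arrives at each $y_i$. The genealogies below the different $y_i$ are independent. On $\mathcal C$, the process above the $y_i$ is independent of them and is the process of Theorem 3. By (4) and multilinearity, $\mathbb E[\phi;\mathcal C]$ is exactly the product subtracted in (8). It remains to bound $\mathbb E[\phi;\mathcal C^c]$.

Each probe is a leaf or has depth $L$. So Lemma 1 gives $\mathbb P[\mathcal C^c]\le4\kappa u^L$, even given the numbers $\xi^{(i)}$ of lineages at the roots of the $A_i$. In case (b) this proves (8), because $|\phi|\le1$ and $\prod_i\Theta^{(i)}\ge e^{-4qgL}\ge u^{L/2}$.

In case (a), $\phi$ is an average of monomials. Each monomial contains each $F_{A_i}$ exactly once, evaluated at one of the two sites. Fix a monomial, and condition on $G$ and on the positions of the cuts. Suppose that for some $i$, at the site used for $F_{A_i}$, every lineage from the root of $A_i$ meets a cut before reaching $y_i$. Reversing all the coins below $y_i$ at that site changes the sign of this factor and of no other. So the monomial has conditional mean zero.

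Each of these $\xi^{(i)}$ lineages is uncut with probability $\Theta^{(i)}$, and the cuts for different $i$ are independent. Hence $|\mathbb E[\phi\mid G]|\le\prod_i\xi^{(i)}\Theta^{(i)}$. Averaging over $G$ gives
$$|\mathbb E[\phi;\mathcal C^c]|\le(2\kappa)^4\cdot4\kappa u^L\prod_i\Theta^{(i)},$$
and (8) follows.

For (9), keep only the lineages of $A$ and $B$. Those of one clade, say $A$, cross at least $2j$ edges before meeting the others. Except with probability at most $\kappa u^j$, they have all merged within the first $j$ edges. In that case $|\det K_{2j}|\le e^{-2fj}$ by (3), and (4) gives the bound. □

The error in (8) is small relative to the signal at the same locus. This is what allows the rates to vary freely between loci.

**Theorem 4** *Fix $f,g,\tau>0$ and $q\ge2$. Suppose that the loci evolve as in Definitions (II)–(IV), each with its own parameters, and that either*

*(a) the model is CF, $g<g^*$, and each locus has two sites; or*

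*(b) the model is general, $g\le c(\tau)/q$, and each locus has $q+1$ sites.*

*Then there are a constant $K$ and a method, both depending only on $q,f,g,\tau$, with the following property. For every species tree and every $\epsilon\in(0,1)$, the method returns $T$ with probability at least $1-\epsilon$ whenever*
$$N\ge K\log(n/\epsilon).$$
*It uses $O(n^6N)$ arithmetic operations.*

**Proof.** We construct an oracle for $\Phi$. Given two or four disjoint rooted trees, an index $i\in\{1,2,3\}$ and a number $L$, take the $L$-probe of the $i$th branch of each tree. Compute the inner product, or the three statistics $S$, from the vectors $\widehat W$ of these probes, and average over the $N$ loci. Call the results the *scores* of index $i$.

Suppose that the given trees are clades of $T$. Call $i$ *good* if all their $i$th branches are monophyletic. Leaves are monophyletic, and the remaining branches have no vertex in common. So at most one branch contains the edge carrying the root, and at least two indices are good. For a good index, the distance in the species tree between the roots of two branches exceeds the distance $d$ between the given clades by at most five. The distance between two probes is at least that between the given clades.

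*A test for nearness.* Fix $t$, and let $\alpha$ be given by Theorem 3 for distance $t+5$. Choose $L\ge j_0$ so that
$$128\kappa^5u^{L/2}\le\gamma^4\alpha/2 . \tag{10}$$
Let $A,B$ be clades with $d(A,B)\le t$, and take a good index. By Theorem 3, Lemma 4 and (8), the inner product has mean at least
$$4\eta:=e^{-2qgL}\gamma^2\alpha/2$$
at every locus. By (9) there is an integer $t'\ge t$ such that this mean is at most $\eta$ at every locus if $d(A,B)>t'$.

Call two rooted trees *$t$-near* if at least two of their three scores exceed $2\eta$. If all scores of pairs of clades differ from their means by less than $\eta$, then for clades
$$d(A,B)\le t\ \Longrightarrow\ A,B\text{ are }t\text{-near}\ \Longrightarrow\ d(A,B)\le t'. \tag{11}$$

*A test for quartets.* Fix $t$, and choose $\alpha$ and $L$ as in (10). Take four clades at mutual distances at most $t$, and a good index. By Theorem 3, Lemma 4 and (8), at every locus the mean of $S$ for the valid split exceeds the other two means by at least
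$$2\eta':=e^{-4qgL}\gamma^4\alpha/2 .$$
In the *$t$-vote*, each index votes for the split with strictly largest score, if there is one, and a split with at least two votes wins. If all scores of quadruples of clades differ from their means by less than $\eta'$, the valid split wins for every four clades at mutual distances at most $t$.

*The oracle.* Let $\sim$ be 17-nearness, and let $s$ be the corresponding value of $t'$. Let $R$ be given by Theorem 2 for this $s$, and let $R'$ be the value of $t'$ for $t=R$. Let $\Omega$ return the winner of the $R'$-vote if there is one and all six pairs are $R$-near. Otherwise let it be silent.

Suppose that all scores of clades in these three tests have the accuracy stated above. Then (O1) follows from (11). If $\Omega$ answers on four clades, their distances are at most $R'$, so the answer is valid. If their distances are at most $R$, all pairs are $R$-near and the valid split wins, so $\Omega$ answers. Thus (O2) holds, and $\Phi$ returns $T$ by Theorem 2.

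Let $\eta_0>0$ be the least of the three accuracies required. It depends only on $q,f,g,\tau$. The tree $T$ has $4n-6$ clades, so there are $O(n^4)$ scores of clades. This family of scores is determined by $T$ and does not depend on the course of $\Phi$. Each score is an average of $N$ independent variables in $[-1,1]$. By Hoeffding's inequality, the probability that some score differs from its mean by $\eta_0$ or more is
$$O\big(n^4e^{-\eta_0^2N/2}\big).$$
This is at most $\epsilon$ when $K$ is large enough.

A call to the oracle takes $O(nN)$ operations. There are at most $n$ rounds, each making $O(n^4)$ calls. □

## 4 CONCLUSION

(1) For the CF model with fixed $f$ and $\tau$, Theorems 1 and 4 place the change from logarithmic to polynomial data requirements exactly at $g^*$. They do not cover $g=g^*$. For the general model, $c(\tau)/q$ is only a sufficient bound, and we do not know the true threshold.

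(2) Theorem 4(a) applies to DNA under the Jukes–Cantor and Kimura models. Coding nucleotides as purines and pyrimidines gives a CF model in which $w_e$ is the total transversion rate. Theorem 4(b) covers DNA models that are non-reversible, or whose base composition changes between edges and loci, with loci of five sites and sufficiently small rates.

(3) Theorem 4 tolerates a small fixed proportion of arbitrary loci, such as misaligned or horizontally transferred ones. Replacing at most $\eta_0N/4$ loci moves each score by at most $\eta_0/2$, so it is enough to apply Hoeffding's inequality with $\eta_0/2$. For the remaining loci we do need the sites of a locus to share their gene tree and their rates. Recombination and rate variation inside a locus are not covered.

(4) Theorem 2 does not refer to a model of evolution. It gives a polynomial time method using $O(\log n)$ independent samples in any setting where (O1) and (O2) can be decided efficiently on true clades, by bounded statistics with a fixed margin.
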